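# Smooth composable entropies with finite-parameter MaxEnt laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jizba and Arimitsu found a $q$-additive "hybrid" entropy whose MaxEnt distribution involves the Lambert W-function in place of the $q$-exponential. We ask which other statistics can arise. We consider nonnegative, symmetric entropies that are continuous, expansible, maximal at the uniform distribution, and composable, i.e., continuous strictly increasing functions of an additive entropy $\mathcal H$. For $\mathcal H$ of class $C^2$ we prove that the positive stationary points of the MaxEnt problem obey a locally Lipschitz law with a bounded number of parameters if and only if $\mathcal H$ is a finite linear combination of Rényi entropies and additive forms of hybrid entropies. No functional form is assumed for the entropy or for the law. The same class results, without any differentiability, if the entropy is a function of finitely many continuous traces. We determine the admissible coefficients and the exact number of parameters. With at most three parameters, the only nontrivial laws are the Gibbs law, the $q$-exponential, a two-power law and two Lambert laws.

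*PACS:* 05.20.-y, 65.40.Gr, 89.70.Cf

*Keywords:* Composability; Rényi entropy; Hybrid entropy; Escort distribution; MaxEnt principle; Lambert W-function

## 1. Introduction

Jaynes's Maximum Entropy Principle (MaxEnt) [1] turns an entropy into a law that relates the probability of a level to its energy. For Shannon's entropy this is the Gibbs law, and two numbers specify it however many levels the system has. The entropies of Rényi [2] and of Tsallis–Havrda–Charvát (THC) [3] give the $q$-exponential, again with two parameters. If arbitrary entropies are allowed, essentially any monotone profile can be obtained [4]. The principle has predictive content only when axioms restrict the entropy.

The usual restrictions are Khinchin's axioms of continuity, maximality and expansibility [5], together with composability: the entropy of two independent systems should be determined by their separate entropies [6]. Jizba and Arimitsu [7] showed that the $q$-additive composition rule does not force the $q$-exponential. Their hybrid entropy leads to a law built from the Lambert W-function. This raises the question of which statistics are compatible with composability.

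The available classifications need either a functional form or a monotonicity assumption. Composable entropies that depend on one trace $\sum_i f(p_i)$ were treated by Petersen [8] for analytic $f$ and by Enciso and Tempesta [9] for twice differentiable $f$. Bom and Bessa [10] recently treated continuous $f$ with an unbounded trace. These works allow weaker forms of composability than ours, but they do not reach the hybrid entropy, which involves two traces. Functions of several prescribed power sums were studied in Ref. [11], and multivariate examples were constructed in Ref. [12]. In another direction, additive Schur-concave entropies are mixtures of Rényi entropies [13,14]. The additive form of the hybrid entropy is not such a mixture.

Here we put the finiteness condition on the statistics, in the spirit of the Koopman–Pitman–Darmois theorem. We require that the MaxEnt law have a number of parameters that stays bounded as the number of levels grows. Under the axioms above and $C^2$ smoothness, the Rényi and hybrid entropies turn out to be the only building blocks. We also extend the one-trace classification to any finite number of continuous traces.

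Section 2 recalls the three entropies and the axioms they share. Section 3 adds the finiteness axiom and proves the classification. Section 4 determines the admissible coefficients. Section 5 computes the MaxEnt laws and counts their parameters. Section 6 contains concluding remarks.

## 2. Rényi's, THC and hybrid entropies — the common axioms

A distribution $\mathcal P=\{p_1,\dots,p_n\}$ is called *positive* if all $p_i>0$. We write $\mathcal U_n$ for the uniform distribution, $\mathcal P\otimes\mathcal Q$ for the product distribution, and $S$ for Shannon's entropy. Put

$$
Z_{\mathcal P}(s)=\sum_i p_i^s,\qquad \psi_{\mathcal P}(s)=\ln Z_{\mathcal P}(s),\qquad \varrho_i(s)=\frac{p_i^s}{Z_{\mathcal P}(s)} .
$$

Averages with respect to the escort distribution $\varrho(s)$ are denoted by $\langle\cdots\rangle_s$. For $q>0$, Rényi's entropy and the Aczél–Daróczy entropy [15] are

$$
\mathcal I_q(\mathcal P)=\frac{\psi_{\mathcal P}(q)}{1-q},\qquad 
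\mathcal A_q(\mathcal P)=-\langle\ln\mathcal P\rangle_q=-\psi_{\mathcal P}'(q),
$$

with $\mathcal I_1=\mathcal A_1=S$. Both are additive for independent systems. With $g_q(t)=(e^{(1-q)t}-1)/(1-q)$, the THC entropy is $g_q(\mathcal I_q)$ and the hybrid entropy is $\mathcal D_q=g_q(\mathcal A_q)$.

We impose the following axioms on an entropy $\mathcal D$.

1. For each $n$, $\mathcal D(p_1,\dots,p_n)$ is nonnegative, symmetric and continuous on the closed simplex.
2. For each $n$, $\mathcal D$ is maximal at $\mathcal U_n$.
3. $\mathcal D=g(\mathcal H)$, where $g$ is continuous and strictly increasing on $[0,\infty)$, $g(0)=0$, and $\mathcal H(\mathcal P\otimes\mathcal Q)=\mathcal H(\mathcal P)+\mathcal H(\mathcal Q)$.
4. $\mathcal D(p_1,\dots,p_n,0)=\mathcal D(p_1,\dots,p_n)$.

The additive form $\mathcal H$ inherits axioms 1, 2 and 4. Axiom 3 is composability with the group law $g(g^{-1}(a)+g^{-1}(b))$ of Ref. [6]. For $g=g_q$ it is the rule

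$$
\mathcal D(\mathcal P\otimes\mathcal Q)=\mathcal D(\mathcal P)+\mathcal D(\mathcal Q)+(1-q)\mathcal D(\mathcal P)\mathcal D(\mathcal Q),
$$

with the proviso $\mathcal D<1/(q-1)$ when $q>1$. We assume nothing about dependent systems. For the conditional rule proposed in Ref. [7], and its relation to $\mathcal D_q$, see Refs. [16,17].

## 3. Axiomatics of finite-parameter statistics

Fix $r>0$ and constrain the mean energy $\langle E\rangle_r$. The choice $r=1$ gives the ordinary mean. A positive distribution $\mathcal P$ and a spectrum $E\in\mathbb R^n$ form a *stationary pair* if, for some $\Omega>0$, $\mathcal P$ is a critical point of $\mathcal H-\Omega\langle E\rangle_r$ on the simplex. This is the Lagrange condition from which MaxEnt distributions are customarily derived. Its relation to true maximizers is discussed in Section 5.1.

The finiteness axiom reads as follows.

5. $\mathcal H$ is of class $C^2$ at positive distributions, and there is an integer $m$ with the following property. For each $n$ there is a locally Lipschitz map $(u,\theta)\mapsto\gamma_n(u,\theta)$ from a subset of $\mathbb R\times\mathbb R^m$ to the plane such that, for every stationary pair with $n$ levels, all the points $(p_i,E_i)$ lie on one curve $\gamma_n(\cdot,\theta)$.

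This covers laws $p_i=F(E_i;\theta)$ and laws $E_i=F(p_i;\theta)$ with $F$ locally Lipschitz. The parameters $\theta$ may depend on the pair in any way. They may include temperatures, normalizations and self-consistently determined exponents.

**Theorem 1.** *Let $\mathcal D=g(\mathcal H)$ satisfy axioms 1–4, and let $r>0$. The following are equivalent.*

*(a) Axiom 5 holds.*

*(b) There are continuous functions $f_1,\dots,f_\mu$ on $(0,1]$ and arbitrary functions $G_n$ such that, for all positive distributions,*

$$
\mathcal D(p_1,\dots,p_n)=G_n\Big(\sum_i f_1(p_i),\dots,\sum_i f_\mu(p_i)\Big).
$$

*(c) $\mathcal H$ is a finite real linear combination of entropies $\mathcal I_q$ and $\mathcal A_q$ of orders $0<q<\infty$.*

Clearly (c) implies (b). That (c) implies (a) is shown in Section 5. For the converse implications, call $L$ a *point functional* if $L[f]$ is a finite real linear combination of values and derivatives of $f(s)$ at real points. We first show that each of (a) and (b) gives

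$$
\mathcal H(\mathcal P)=L[\psi_{\mathcal P}]+d_n \tag{1}
$$

for all positive $\mathcal P$ with $n$ entries, where $L$ is a point functional and the $d_n$ are constants. Section 3.3 then deduces (c). Since $\psi_{\mathcal P}(1)=0$, we may add a multiple of $f(1)$ to $L$ and so arrange that $L[s]=0$.

We use logarithmic coordinates. For $x\in\mathbb R^n$ put

$$
Z_x(s)=\sum_i e^{sx_i},\qquad p_i=\frac{e^{x_i}}{Z_x(1)},\qquad \varrho^x_i(s)=\frac{e^{sx_i}}{Z_x(s)},\qquad h(x)=\mathcal H(\mathcal P).
$$

The function $h$ is symmetric and invariant under a common shift of the $x_i$. With $x\oplus y=(x_i+y_j)_{i,j}$, additivity becomes

$$
h(x\oplus y)=h(x)+h(y). \tag{2}
$$

If $L[s]=0$, then $L[\psi_{\mathcal P}]=L[\ln Z_x]$.

The following fact will exclude complex orders.

**Lemma 1.** *For every nonreal $z$ there is an $x$ with $Z_x(z)=0$.*

*Proof.* Let $z=a+ib$ with $b\ne0$. The set $Y$ of all values $Z_x(z)$ is closed under addition and under multiplication by $e^{zt}$, $t\in\mathbb R$. It has an interior point $w$, because $(t_1,t_2)\mapsto e^{zt_1}+e^{zt_2}$ has nonzero Jacobian when $b(t_1-t_2)\notin\pi\mathbb Z$. It also contains $-cw$, where $c=e^{a\pi/b}$. Choose positive integers $k,l$ with $lc/k$ so close to 1 that $(lc/k)w\in Y$. Then $0=k\,(lc/k)w+l(-cw)\in Y$. ∎

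### 3.1. Finitely many parameters — the algebra of escort distributions

Assume (a). Since $\partial\langle E\rangle_r/\partial x_i=r\varrho_i(r)(E_i-\langle E\rangle_r)$ and $\sum_i\partial_ih=0$, the stationary pairs are exactly those with

$$
E_i=\lambda+\kappa\,p_i^{-r}\,\partial_ih(x),\qquad \lambda\in\mathbb R,\ \kappa>0. \tag{3}
$$

Here $\lambda=\langle E\rangle_r$ and $\kappa=Z_{\mathcal P}(r)/(r\Omega)$.

For a set $I$ of $k$ indices, let $X_I\subset\mathbb R^{2k}$ consist of the vectors $(p_i,E_i)_{i\in I}$ coming from stationary pairs with $n$ levels. By axiom 5, $X_I$ is a locally Lipschitz image of a subset of $\mathbb R^{k+m}$. Its Hausdorff dimension therefore satisfies

$$
\dim X_I\le k+m. \tag{4}
$$

**Lemma 2.** *At every $x$, the block $(\partial_i\partial_jh)_{i\in I,\,j\notin I}$ has rank at most $m+1$.*

*Proof.* Suppose the block has rank $\rho$ at some point. The $C^1$ map $x\mapsto(x_i,\partial_ih(x))_{i\in I}$ has rank $k+\rho$ there, so its image has dimension at least $k+\rho$. By (3) with $\lambda=0$ and $\kappa=1$, each point of the image has the form $(\ln p_i+t,\ p_i^rE_i)_{i\in I}$, with $t\in\mathbb R$ and $(p_i,E_i)_{i\in I}\in X_I$. The image is thus a locally Lipschitz image of a subset of $\mathbb R^{k+m+1}$. Hence $\rho\le m+1$. ∎

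Now regard the escort probabilities as functions of the order $s\in\mathbb R$, and let $\mathcal R_x$ be the real span of the $\varrho_i^x$. We have

$$
\varrho^{x\oplus y}_{ij}=\varrho^x_i\varrho^y_j,\qquad \sum_j\varrho^y_j=1 .
$$

Thus $\mathcal R_{x\oplus y}$ contains $\mathcal R_x$, $\mathcal R_y$ and their products. The union $\mathcal R=\bigcup_x\mathcal R_x$ is a commutative algebra with unit, and any finite subset of it lies in a single $\mathcal R_x$. The next lemma encodes all Hessians of $h$, for all $n$, in one linear functional.

**Lemma 3.** *There is a linear functional $\Lambda$ on $\mathcal R$ such that*

$$
\partial_i\partial_jh(x)=\Lambda\big(\delta_{ij}\varrho^x_i-\varrho^x_i\varrho^x_j\big). \tag{5}
$$

*The bilinear form $\Lambda(ab)$ has rank at most $m+1$ on each $\mathcal R_x$. For fixed $b\in\mathcal R$, $\Lambda(\varrho^x_ib)$ is continuous in $x$.*

*Proof.* Let $\bar x=x\oplus(0,0)$, and denote the two copies of the index $i$ by $i'$ and $i''$. Define

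$$
K^x_{ij}=-4\,\partial_{i'}\partial_{j''}h(\bar x).
$$

This matrix is symmetric and continuous in $x$. By Lemma 2 its rank is at most $m+1$.

The linear relations among the $\varrho^x_i$ are generated by $\varrho^x_i=\varrho^x_k$ for $x_i=x_k$. In that case $K^x_{ij}=K^x_{kj}$, as one sees by exchanging $i'$ and $k'$. So $K(\varrho^x_i,\varrho^x_j)=K^x_{ij}$ defines a symmetric bilinear form on $\mathcal R_x$.

Differentiate $h(z\oplus y)=h(z)+h(y)$ with respect to $z_{i'}$ and $z_{j''}$ at $z=\bar x$. This gives

$$
K^x_{ij}=\sum_{k,l}K^{x\oplus y}_{ik,jl}.
$$

Hence the form on $\mathcal R_{x\oplus y}$ extends the form on $\mathcal R_x$. By the symmetry of $h$ it also extends the form on $\mathcal R_y$. We obtain a single form $K$ on $\mathcal R$, and we put $\Lambda(a)=K(a,1)$.

For $i\ne j$, differentiate $h(\bar x)=h(x)+h(0,0)$ with respect to $x_i$ and $x_j$. The four resulting terms are equal, so $\partial_i\partial_jh(x)=-K^x_{ij}$. The rows of the Hessian sum to zero by shift invariance. Therefore, for all $i,j$,

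$$
\partial_i\partial_jh(x)=\delta_{ij}\Lambda(\varrho^x_i)-K(\varrho^x_i,\varrho^x_j). \tag{6}
$$

Finally, differentiate (2) with respect to $x_i$ and $y_j$, and use (6) at $x\oplus y$:

$$
0=\sum_{k,l}\partial_{il}\partial_{kj}h(x\oplus y)=\Lambda(\varrho^x_i\varrho^y_j)-K(\varrho^x_i,\varrho^y_j).
$$

Thus $K(a,b)=\Lambda(ab)$, which proves (5) and the rank bound. Continuity holds because $\Lambda(\varrho^x_i\varrho^y_j)$ is a row sum of $K^{x\oplus y}$. ∎

*Proof that (a) implies (1).* The set

$$
\mathcal N=\{a\in\mathcal R:\ \Lambda(ab)=0\text{ for all }b\in\mathcal R\}
$$

is an ideal on which $\Lambda$ vanishes. Its codimension is at most $m+1$. Otherwise some matrix $\Lambda(a_ib_j)$ of size $m+2$ would be invertible, with all $a_i,b_j$ in one $\mathcal R_x$. So $\mathfrak A=\mathcal R/\mathcal N$ is a finite-dimensional algebra. (The same quotient underlies Kronecker's theorem on Hankel forms of finite rank.) Write $[a]$ for the class of $a$. The functionals $[a]\mapsto\Lambda(ab)$ separate the points of $\mathfrak A$, so $[\varrho^x_i]$ is continuous in $x$.

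We claim that $\Lambda$ agrees on $\mathcal R$ with a point functional $L'$. This is trivial if $\mathfrak A=0$, so suppose $\mathfrak A\ne0$.

Consider the real numbers $t$ for which there exist $a_0,b_0\in\mathcal R$ with invertible classes and $b_0(s)=e^{st}a_0(s)$. They form an additive group. This group contains all small $t$, because $[\varrho_1^{(0,t)}]$ and $[\varrho_2^{(0,t)}]$ tend to $1/2$ as $t\to0$. Hence it is all of $\mathbb R$.

Put $e_t=[b_0][a_0]^{-1}$. Whenever $a,b\in\mathcal R$ satisfy $b=e^{st}a$, we have $ba_0=ab_0$, and so

$$
[b]=e_t[a].
$$

In particular $e_t$ does not depend on the choice of $a_0,b_0$. It satisfies $e_{t+t'}=e_te_{t'}$ and is continuous near $t=0$. Hence $e_t=e^{tA}$ for some $A\in\mathfrak A$.

It follows that $[\varrho^x_i]=e^{(x_i-x_1)A}[\varrho^x_1]$. Summing over $i$ shows that $Z_x(A)$ is invertible and that

$$
[\varrho^x_i]=e^{x_iA}Z_x(A)^{-1}. \tag{7}
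$$

Since $Z_x(A)$ is invertible for every $x$, Lemma 1 shows that $A$ has real spectrum. The usual functional calculus then defines $f(A)$, for smooth $f$ on $\mathbb R$, through finitely many derivatives of $f$ at the eigenvalues of $A$. By (7), $[a]=a(A)$ for all $a\in\mathcal R$. The claim follows with $L'[f]=\Lambda(f(A))$.

Define the point functional

$$
L[f]=L'\!\left[\frac{f(s)-f(0)-sf'(0)}{s^2}\right].
$$

Then $L[s]=0$ and $L[s^2f]=L'[f]$. Since $\partial_i\partial_j\ln Z_x=s^2(\delta_{ij}\varrho^x_i-\varrho^x_i\varrho^x_j)$, Eq. (5) shows that $h(x)-L[\ln Z_x]$ has zero Hessian on $\mathbb R^n$. This difference is symmetric and shift invariant, so it is a constant $d_n$. ∎

### 3.2. Finitely many traces — the nondifferentiable case

Assume (b). We use the following theorem of Banakh, Jabłońska and Jabłoński [18]: *if a compact connected set in $\mathbb R^\nu$ lies in no affine hyperplane, then the sum of $\nu$ copies of it has nonempty interior.* The use of two incommensurate uniform refinements in Step 1 appears, for one trace, in Ref. [10].

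*Step 1: traces common to all refinements.* Let $F$ be the space of germs at $p=0^+$ spanned by $1,p,f_1,\dots,f_\mu$, and put $(\tau_kv)(p)=v(p/k)$. The space

$$
F_0=\bigcap_{k\ge1}\tau_kF
$$

contains $1$ and $p$, and it equals the intersection over $k\le k_0$ for some $k_0$. Each $\tau_l$ is bijective on germs, and $\tau_lF_0=\bigcap_k\tau_{kl}F\supset F_0$. Comparing dimensions gives $\tau_lF_0=F_0$.

Let the column $v$ represent a basis of $F_0$. For small $p$ we have $v(p/2)=M_2v(p)$ and $v(p/3)=M_3v(p)$, with invertible commuting matrices. The formula $M_2^{-j}v(p/2^j)$, with $j$ large, extends the germ $v$ continuously to $(0,\infty)$, and both relations persist.

The span of the extended components is invariant under dilation by $2^i3^j$, $i,j\in\mathbb Z$. These factors are dense in $(0,\infty)$, and a finite-dimensional function space is closed under pointwise limits. So all dilations act on the span, as a continuous one-parameter matrix group. Consequently every germ in $F_0$ is a linear combination of

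$$
p^z\ln^lp,\qquad z\in\Sigma,\quad 0\le l<l_0, \tag{8}
$$

where $\Sigma\subset\mathbb C$ is finite, is closed under conjugation, and contains 0 and 1.

The traces of the functions (8) are the derivatives $Z^{(l)}_{\mathcal P}(z)$. Together they form the jet $J(\mathcal P)$ of $Z_{\mathcal P}$ on $\Sigma$. Jets that take conjugate values at conjugate points form a finite-dimensional real algebra, and

$$
J(\mathcal P\otimes\mathcal Q)=J(\mathcal P)J(\mathcal Q).
$$

Let $\mathfrak J$ be the ideal of jets with value zero at $s=0$ and at $s=1$. For fixed $n$, $J$ takes values in a translate of $\mathfrak J$.

Call a positive $\mathcal P$ *regular* if $J(\mathcal P)$ is invertible and the differential of $J$ at $\mathcal P$ maps onto $\mathfrak J$. Invertibility holds at $\mathcal U_n$. Surjectivity holds somewhere for every large $n$, because the $p$-derivatives of the nonconstant functions (8) are linearly independent on every interval. Hence there is an $n_0$ such that, for $n\ge n_0$, the nonregular distributions form the zero set of a nonzero real-analytic function on the open simplex.

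*Step 2: locally, $\mathcal H$ depends only on $J$.* Let $F_1=\sum_{k\le k_0}\tau_kF$, with basis $1,w_1,\dots,w_\nu$, where $w_1=p$. Choose $\varepsilon>0$ so small that all linear relations between the germs of these functions, of the $f_a(p/k)$ with $k\le k_0$, and of the functions (8) hold on $(0,\varepsilon)$.

A positive $\mathcal P$ with $n$ entries, all below $\varepsilon$, defines a functional $T_{\mathcal P}(w)=\sum_iw(p_i)$ on $F_1$. It lies in the affine space $\{T:T(1)=n,\ T(p)=1\}$. Call $\mathcal P$ *inner* if $T_{\mathcal P}$ is an interior point, in this affine space, of the set of all functionals so obtained. Being inner is an open condition.

By additivity, $\mathcal H(\mathcal P)=\mathcal H(\mathcal P\otimes\mathcal U_k)-\mathcal H(\mathcal U_k)$. So (b) shows that, for each $k\le k_0$ separately, $\mathcal H(\mathcal P)$ is determined by the restriction of $T_{\mathcal P}$ to $\tau_kF$. As a function of $T_{\mathcal P}$, it is therefore constant in the directions of each annihilator $(\tau_kF)^\perp$.

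A small vector in $F_0^\perp=\sum_{k\le k_0}(\tau_kF)^\perp$ is a sum of small vectors from these annihilators. Near an interior point they can be added one at a time without leaving the set. Hence

$$
\mathcal H\text{ is a function of }J\text{ on a neighbourhood of every inner distribution.} \tag{9}
$$

We also need a supply of inner distributions. For any $0<\eta<\varepsilon$, the functions $1,w_1,\dots,w_\nu$ are linearly independent on some compact interval in $(0,\eta)$. Apply the quoted theorem to the image of this interval under $w=(w_1,\dots,w_\nu)$. We obtain $\delta_1,\dots,\delta_\nu\in(0,\eta)$ such that $\sum_iw(\delta_i)$ is interior to the set of such sums.

Any positive distribution whose entries are below $\varepsilon$ and include $\delta_1,\dots,\delta_\nu$ is then inner. Indeed, changing only these $\nu$ entries realizes every nearby $T$ in the affine space, and $T(p)=1$ preserves the normalization.

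It follows that *any two positive distributions $\mathcal P_0,\mathcal P_1$ have a common partner*, meaning a regular $\mathcal Q_0$ for which both $\mathcal P_0\otimes\mathcal Q_0$ and $\mathcal P_1\otimes\mathcal Q_0$ are inner. To construct it, take $\eta$ small and include in $\mathcal Q_0$ the $2\nu$ numbers $\delta_i/p$, where $p$ is the first entry of $\mathcal P_0$ or of $\mathcal P_1$. Complete them to a distribution with at least $n_0$ entries, all below $\varepsilon$. A small perturbation makes it regular.

*Step 3: a Cauchy equation.* Let $\mathcal P_0$ be regular, with partner $\mathcal Q_0$. For nearby $\mathcal P$ and $\mathcal Q$ put

$$
\xi=\ln\big(J(\mathcal P)J(\mathcal P_0)^{-1}\big),\qquad \xi'=\ln\big(J(\mathcal Q)J(\mathcal Q_0)^{-1}\big).
$$

By (9) and additivity there is a function $\ell$ such that

$$
\mathcal H(\mathcal P)-\mathcal H(\mathcal P_0)+\mathcal H(\mathcal Q)-\mathcal H(\mathcal Q_0)=\ell(\xi+\xi').
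$$

Setting $\mathcal Q=\mathcal Q_0$ or $\mathcal P=\mathcal P_0$ identifies the two differences as $\ell(\xi)$ and $\ell(\xi')$. By regularity, the maps $\mathcal P\mapsto\xi$ and $\mathcal Q\mapsto\xi'$ have continuous right inverses near $0\in\mathfrak J$. Thus $\ell$ is continuous and additive near 0, and hence linear there.

This linear functional is determined by $\mathcal P_0$ alone, and also by $\mathcal Q_0$ alone. Since common partners exist, it is the same for all regular distributions.

By Lemma 1 and taking products, there is a positive $\mathcal P_*$ such that $Z_{\mathcal P_*}$ vanishes to order at least $l_0$ at every nonreal point of $\Sigma$. Let $\mathcal Q_0$ be a partner of $\mathcal P_*$. If a small $\xi'$ is supported on the nonreal points, then $J(\mathcal P_*\otimes\mathcal Q)=J(\mathcal P_*\otimes\mathcal Q_0)$, and (9) gives $\ell(\xi')=0$. So $\ell$ involves only the real points of $\Sigma$, and it is given by a point functional $L$.

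The continuous function $\mathcal H(\mathcal P)-L[\psi_{\mathcal P}]$ is now constant near each regular distribution. A segment in the open simplex that starts at a regular point contains only finitely many nonregular points. Hence the function is constant for each $n\ge n_0$. Multiplying by $\mathcal U_{n_0}$ gives the same conclusion for smaller $n$. This proves (1). ∎

### 3.3. The role of Khinchin's axioms

It remains to deduce (c) from $h(x)=L[\ln Z_x]+d_n$, where $L[s]=0$. Put $\sigma(u)=\ln(1+e^u)$. No derivative of $\sigma$ vanishes identically, and $\sigma^{(l)}(u)=O(e^{-|u|})$ for $l\ge2$.

*Continuity and expansibility remove the orders $s\le0$.* Split $L=L_-+L_0+L_+$ according to the sign of the evaluation point. Since $\ln Z_x(0)=\ln n$, a term $f(0)$ in $L_0$ can be absorbed into $d_n$.

Take $y\in\mathbb R^n$ and $x=(y,-R,\dots,-R)$, with $k$ added entries. As $R\to\infty$, axioms 1 and 4 give $h(x)\to h(y)$. Moreover,

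$$
L_+[\ln Z_x]\to L_+[\ln Z_y],\qquad L_-[\ln Z_x]=-R\,L_-[s]+L_-[1]\ln k+o(1).
$$

For $l\ge1$, the $l$-th derivative of $\ln Z_x$ at 0 is the $l$-th cumulant of the empirical distribution of $x$. It is a polynomial in $R$ of the form

$$
(-R)^l\,\sigma^{(l)}(\ln(k/n))+O(R^{l-1}).
$$

If $L_0$ had order $l\ge2$, then $h(x)$ would diverge for suitable $k,n$. Hence $L_0[f]=bf'(0)$. The terms linear in $R$ now give $bk/(n+k)+L_-[s]=0$ for all $k,n$, so $b=L_-[s]=0$.

With $k=1$ the limit reads

$$
h(y)=L_+[\ln Z_y]+d_{n+1}.
$$

Applying this formula to $(y,-R)$ and letting $R\to\infty$ gives $d_{n+2}=d_{n+1}$. The one-point distribution has $\mathcal H=0$ by additivity, so $d_2=0$. We may thus take $L=L_+$ and drop the constants.

*Nonnegativity and maximality remove the higher derivatives.* These axioms give $0\le h\le L[1]\ln(n+1)$ on $\mathbb R^{n+1}$. Suppose that $L$ has order $l\ge2$ at some $q>0$, and choose $u$ with $\sigma^{(l)}(u)\ne0$. For $x=(0,\dots,0,R)$ with $n$ zeros,

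$$
\ln Z_x(s)=\ln n+\sigma(sR-\ln n). \tag{10}
$$

Take $R=(\ln n+u)/q$. The point $q$ contributes to $h(x)$ a nonzero multiple of $R^l$, plus $O(R^{l-1})$. Every other point contributes $O(R)$. For large $n$ this contradicts the bounds on $h$.

We have shown that

$$
\mathcal H(\mathcal P)=L[\psi_{\mathcal P}],\qquad L[f]=\sum_{j=1}^k\big(a_jf(q_j)+b_jf'(q_j)\big),\qquad L[s]=0, \tag{11}
$$

with $0<q_1<\dots<q_k$. By continuity this holds on the closed simplices. Since $\psi_{\mathcal P}(q)=(1-q)\mathcal I_q$ and $\psi'_{\mathcal P}(q)=-\mathcal A_q$, it is statement (c). ∎

Continuity of the traces in (b) cannot be weakened to measurability. There is a Borel injection $f$ of $(0,1]$ into a set that is linearly independent over $\mathbb Q$. Its trace determines $\mathcal P$ up to permutation, so every symmetric entropy is a function of that one trace.

## 4. Basic properties of the solutions

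Not every combination (11) is nonnegative and maximal at $\mathcal U_n$. To describe those that are, introduce the $2k-1$ entropies

$$
\begin{aligned}
B_{2j-1}&=S(\varrho(q_j))=\psi_{\mathcal P}(q_j)-q_j\psi_{\mathcal P}'(q_j),\\[1mm]
B_{2j}&=\mathcal I_{q_{j+1}/q_j}(\varrho(q_j))=\frac{q_{j+1}\psi_{\mathcal P}(q_j)-q_j\psi_{\mathcal P}(q_{j+1})}{q_{j+1}-q_j}.
\end{aligned}
$$

The corresponding point functionals are linearly independent and annihilate $s$. They are therefore a basis for the functionals in (11), and we can write

$$
\mathcal H=\sum_{l=1}^{2k-1}c_lB_l,\qquad C_l=c_1+\dots+c_l,\qquad C=C_{2k-1}. \tag{12}
$$

**Theorem 2.** *The combination (12) satisfies axioms 1–4 if and only if*

$$
0\le C_l\le C\qquad\text{for all }l. \tag{13}
$$

*In that case $g(\mathcal H)$ satisfies axioms 1–4 for every $g$ allowed by axiom 3.*

*Proof.* Symmetry, continuity, expansibility and additivity are automatic, and $\mathcal H(\mathcal U_n)=C\ln n$. So the question is whether $0\le\mathcal H\le C\ln n$.

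The formula for $B_{2j}$ shows that it also equals $\mathcal I_{q_j/q_{j+1}}(\varrho(q_{j+1}))$. Rényi's entropy is nonincreasing in its order, so

$$
\ln n\ge B_1\ge B_2\ge\dots\ge B_{2k-1}\ge0 .
$$

With $B_{2k}=0$, summation by parts gives $\mathcal H=\sum_lC_l(B_l-B_{l+1})$. Thus (13) is sufficient.

For necessity, $\mathcal H(\mathcal U_2)\ge0$ gives $C\ge0$. Next take $q_j<t<q_{j+1}$ and put $R=(\ln n)/t$ in (10). As $n\to\infty$, $\ln Z_x(s)/\ln n$ tends to $\max(1,s/t)$, together with its first derivative for $s\ne t$. Hence $B_l/\ln n$ tends to 1 for $l<2j$ and to 0 for $l>2j$, while

$$
\frac{B_{2j}}{\ln n}\to\vartheta=\frac{q_{j+1}(1-q_j/t)}{q_{j+1}-q_j}.
$$

It follows that $0\le C_{2j-1}+\vartheta c_{2j}\le C$. As $t$ varies, $\vartheta$ fills $(0,1)$. The limits $\vartheta\to0$ and $\vartheta\to1$ give (13) for $l=2j-1$ and $l=2j$. ∎

For given orders and the normalization $C=1$, the admissible entropies thus form a cube of dimension $2k-2$. Negative coefficients $c_l$ are allowed.

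For the hybrid entropy, the relevant decomposition is (cf. Ref. [17])

$$
\mathcal A_q=\frac1q\,S(\varrho(q))+\Big(1-\frac1q\Big)\mathcal I_{1/q}(\varrho(q)). \tag{14}
$$

The partial sums $(C_1,C_2,C_3)$ are $(0,1-1/q,1)$ for $q>1$ and $(1/q,1,1)$ for $q<1$. So $\mathcal D_q$ obeys the maximality axiom for all $n$ exactly when $q\ge1$. The range $q\ge1/2$ given in Ref. [19] is not valid for all $n$. For example, one entry $1/2$ and nine entries $1/18$ give

$$
\mathcal A_{1/2}=\ln2+\tfrac34\ln9>\ln10 .
$$

The threshold at fixed $n$ was studied by Stolarsky and Clausing [20].

## 5. MaxEnt distributions for the solutions

Write $\mathcal H$ as in (11), discarding any order with $a_j=b_j=0$. Let $V$ be the space spanned by the functions

$$
1,\qquad p^{q_j-r}\ \ (\text{all }j),\qquad p^{q_j-r}\ln p\ \ (\text{those }j\text{ with }b_j\ne0).
$$

**Theorem 3.** *For $\mathcal H$ of the form (11), every stationary pair satisfies $E_i=v(p_i)$ for some $v\in V$. That is,*

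$$
E_i=\lambda+\sum_{j=1}^k(\alpha_j+\beta_j\ln p_i)\,p_i^{\,q_j-r},\qquad \beta_j=0\ \text{ if }\ b_j=0. \tag{15}
$$

*Axiom 5 holds, and the smallest possible $m$ is $\dim V$.*

*Proof.* We have $\partial_ih=L[s\varrho_i(s)]$. With $\phi(s)=\kappa s/Z_{\mathcal P}(s)$, Eq. (3) becomes

$$
E_i=\lambda+\sum_jp_i^{\,q_j-r}\big(a_j\phi(q_j)+b_j\phi'(q_j)+b_j\phi(q_j)\ln p_i\big). \tag{16}
$$

This proves (15). The curves $\gamma_n(u,v)=(u,v(u))$, $v\in V$, then verify axiom 5 with $N=\dim V$ parameters. This also completes the proof of Theorem 1.

For the lower bound, choose small $p_1,\dots,p_N$ such that evaluation at these points is a bijection $V\to\mathbb R^N$. Consider the values and first derivatives of $Z_{\mathcal P}$ on the set $\{1,q_1,\dots,q_k\}$. For $q$ in this set, the $p$-derivatives of the functions $p^q$ and $p^q\ln p$ are linearly independent on every interval.

So, for large $n$, we can choose the remaining entries of $\mathcal P$ such that varying them gives every first-order change of these data that preserves $Z_{\mathcal P}(1)=1$. Varying $\kappa$ supplies the missing direction for $Z_{\mathcal P}/\kappa$. Hence $p_1,\dots,p_N$, $\lambda$ and the numbers $\phi(q_j),\phi'(q_j)$ vary independently over an open set.

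In (16), the linear map from $(\lambda,\phi(q_j),\phi'(q_j))$ to $v\in V$ is onto. Therefore $X_I$, with $I=\{1,\dots,N\}$, has nonempty interior in $\mathbb R^{2N}$. By (4), any law satisfying axiom 5 has $2N\le N+m$. ∎

**Corollary.** *Let $\mathcal D\not\equiv0$ satisfy axioms 1–5 with $m\le3$. Then all its stationary pairs obey one and the same law from the table below. The exponents $a,b>-r$ are distinct, nonzero and fixed by the entropy and by $r$. Each law occurs, for the example shown, where $\varrho=\varrho(r)$.*

| Parameters | Law | Type | Example of $\mathcal H$ |
|---|---|---|---|
| 2 | $E=\lambda+\alpha\ln p$ | Gibbs | $S(\varrho)$ |
| 2 | $E=\lambda+\alpha p^a$ | $q$-exponential | $\mathcal I_{1+a/r}(\varrho)$ |
| 3 | $E=\lambda+\alpha p^a+\beta p^b$ | two-power | $\mathcal I_{1+a/r}(\varrho)+\mathcal I_{1+b/r}(\varrho)$ |
| 3 | $E=\lambda+\alpha\ln p+\beta p^a$ | Lambert I | $S(\varrho)+\mathcal I_{1+a/r}(\varrho)$ |
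| 3 | $E=\lambda+(\alpha+\beta\ln p)\,p^a$ | Lambert II | $S(\varrho(r+a))$ |

*Proof.* Theorems 1 and 3 give $\dim V\le3$. Since $L\ne0$ and $L[s]=0$, $L$ is not a multiple of $f(r)$, so $\dim V\ge2$. The space $V$ contains 1, and it contains $p^a$ whenever it contains $p^a\ln p$. This leaves the five cases listed. The examples satisfy axioms 1–4, and their spaces $V$ can be read off from (11). ∎

For $\alpha\beta\ne0$, the last two laws are inverted by a real branch of the Lambert function [21], defined by $W(y)e^{W(y)}=y$. They give, respectively,

$$
p^a=\frac{\alpha}{a\beta}\,W\!\Big(\frac{a\beta}{\alpha}\,e^{a(E-\lambda)/\alpha}\Big),\qquad
\ln p=\frac1a\,W\!\Big(\frac a\beta\,e^{a\alpha/\beta}(E-\lambda)\Big)-\frac\alpha\beta .
$$

The hybrid entropy with $q>1$ has $L[f]=f(1)-f'(q)$, and it realizes both. For $r=q$ it gives Lambert I with $a=1-q$, which is the distribution of Ref. [7]. For $r=1$, a case considered in Ref. [19], it gives Lambert II with $a=q-1$. Lambert laws also arise from sums of Shannon and THC entropies [22]. The two-power law contains the Kaniadakis distribution and its two-parameter extension [23].

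Equation (15) also fixes the possible tails. Follow a nonconstant curve $E=v(p)$ as $p\to0$, and let $a$ be the smallest exponent among its nonconstant terms.

- If $a>0$, then $E$ tends to a finite cutoff.
- If $a=0$, the tail is exponential.
- If $a<0$, the tail is a power law, possibly with a logarithmic correction.

In particular, none of these curves has a stretched-exponential tail.

### 5.1. Stationary points and maximizers — the role of concavity

Axiom 5 concerns all stationary pairs. If $\mathcal H$ is a concave function of $\varrho(r)$, these are exactly the positive maximizers of $\mathcal H-\Omega\langle E\rangle_r$, because the constraint is linear in $\varrho(r)$.

By (14), this applies to the hybrid entropy with $r=q\ge1$, since Shannon's entropy and Rényi's entropies of order below 1 are concave. For such $q$ the function $g_q$ is also concave. So $\mathcal D_q$ is concave in $\varrho(q)$, and its constrained maximum is concave in $\langle E\rangle_q$. This is thermodynamic stability in the sense of Ref. [7].

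Without concavity, some stationary points need not be maximizers. If $\mathcal H$ is real analytic at positive distributions, however, it suffices to impose axiom 5 for $\mathcal P$ in one nonempty open subset of each simplex. The minors of size $m+2$ in Lemma 2 then vanish on an open set, and hence everywhere. The rest of the proof is unchanged. For analytic entropies obeying axioms 1–4, a finite-parameter law at high temperature, i.e., near each $\mathcal U_n$, therefore already forces (11).

## 6. Conclusions

Within axioms 1–4, two finiteness conditions select the same entropies. One is a finite-parameter MaxEnt law for a $C^2$ entropy. The other is dependence on finitely many continuous traces. The solutions are the increasing functions of the combinations (12) subject to (13), and their statistics are given by (15).

The classification explains the place of the hybrid entropy. Composability and finiteness allow only values and derivatives of $\ln\sum_ip_i^s$ at finitely many real orders. Continuity and expansibility make these orders positive. Nonnegativity and maximality exclude all derivatives beyond the first. The values are Rényi's entropies, and the first derivatives are the additive forms of the Jizba–Arimitsu entropies.

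The function $g$ plays no part in (15). Every law obtained here is therefore compatible with $q$-additivity for every $q$, so the composition rule and the deformation of the distribution are independent choices.

We have not settled whether, in the absence of both concavity and analyticity, axiom 5 may be restricted to global maximizers. Nor do we know whether $C^1$ smoothness suffices in that axiom.
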